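# A CUBE ROOT LAW FOR THE SHIFT METHOD UNDER LINEAR VARIANCE GROWTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $F$ be a centered square integrable functional of an i.i.d. sequence, determined at a stopping time $T$, and let $S_n=\sum_{j<n}F\circ\theta^j$ be the sums computed by the shift method. Assume that $\mathbb ES_n^2=O(n)$ and that $\mathbb E\min(T,n)=O((\log n)^\alpha)$ for some $\alpha>0$, so that $T$ may have infinite mean. We show that almost surely
$$S_n=O\big(\sqrt n\,(\log n)^{\kappa}(\log\log n)^3\big),\qquad \kappa=\min(\alpha/3,\,1).$$
For each $\alpha$ we construct a pair $(T,F)$ showing that $\kappa$ cannot be lowered, even when the $F\circ\theta^j$ are orthonormal and obey the central limit theorem. For $\alpha\ge3$ the upper bound is due to Cuny. For $\alpha<3$ it follows from a new maximal inequality, in which the Rademacher–Menshov logarithm is replaced, up to smaller logarithmic factors, by the cube root of the truncated mean of $T$.

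## 1 INTRODUCTION.

The shift method of Bouleau [4] computes an expectation by restarting a simulation at every position of a single stream of random numbers. It is designed for simulations of random length, so it is natural to ask how its error depends on the law of that length.

Let $(U_k)_{k\in\mathbb Z}$ be the coordinates of $[0,1]^{\mathbb Z}$ with Lebesgue measure, and let $\theta$ be the shift, $U_k\circ\theta=U_{k+1}$. Let $T\ge1$ be an almost surely finite stopping time of $\mathcal F_n=\sigma(U_1,\dots,U_n)$, and let $F\in L^2(\mathcal F_T)$ be centered. We write
$$S_n=\sum_{j=0}^{n-1}F\circ\theta^j,\qquad V=\sup_{n\ge1}\frac{\mathbb ES_n^2}{n},\qquad \mu(n)=\mathbb E\min(T,n)=\sum_{k=0}^{n-1}\mathbb P(T>k).$$

Ben Alaya [1] showed that $V<\infty$ whenever the series $\sigma^2(F)=\operatorname{Var}F+2\sum_{k\ge1}\operatorname{cov}(F\circ\theta^k,F)$ converges. From a theorem of Gál and Koksma [8] he deduced the "weak" law of the iterated logarithm $S_n=o(\sqrt n(\log n)^{3/2+\varepsilon})$. Let us recall what is known at two extremes.

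If $T$ has enough moments, no power of $\log n$ is needed. For instance, the usual law of the iterated logarithm holds if $\mathbb E[F^2T^3(\log T)^{1+\varepsilon}]<\infty$ (Bouleau [5]). Ben Alaya and Pagès [2] give moment criteria for mixing inputs.

If nothing is assumed on $T$, the best bound we know is that of Cuny [6, Theorem 4.5 and the remark following it]. For every measure preserving transformation, $V<\infty$ implies
$$S_n=o\big(\sqrt n\,\log n\,(\log\log n)^{1/2+\varepsilon}\big)\quad\text{a.s., for every }\varepsilon>0.\tag{1}$$
Without stationarity, the exponent $3/2$ cannot be improved (see Lee [11]).

We ask what happens in between. Given $V<\infty$, how heavy must the tail of $T$ be before a power of $\log n$ appears, and which power is it? We have not found this question in the literature. It turns out that the whole transition occurs among stopping times which only just fail to be integrable. If $V<\infty$ and $\mu(n)=O((\log n)^\alpha)$ with $\alpha>0$, then
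$$S_n=O\big(\sqrt n\,(\log n)^{\min(\alpha/3,1)}(\log\log n)^3\big)\quad\text{a.s.},$$
and the exponent of $\log n$ is optimal over this class of pairs $(T,F)$. Thus the stopping time improves the exponent in (1) exactly when $\alpha<3$.

Section 2 describes the simulations that are in progress at a given time. Section 3 proves the maximal inequality and the rate of convergence. Section 4 constructs the extremal examples. Throughout, $C$ denotes an absolute constant that may change from line to line, and intervals are intervals of integers.

## 2 THE RUNS IN PROGRESS.

We call the computation of $F\circ\theta^j$ *run $j$*. It is *active at time $s$* if it reads $U_s$, that is, if $j<s\le j+T\circ\theta^j$. The ages of the runs active at time $0$ form the random set
$$A=\{u\ge1:\ T\circ\theta^{-u}\ge u\}.$$
We use the standard decomposition of $F$ into martingale differences, viewed from time $0$:
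$$d_u=\big(\mathbb E[F|\mathcal F_u]-\mathbb E[F|\mathcal F_{u-1}]\big)\circ\theta^{-u}\quad(u\ge1),\qquad d_u=0\quad(u\le0).$$
For an interval $B$, put $d(B)=\sum_{u\in B}d_u$. Let $\mathcal G_v=\sigma(U_{1-v},\dots,U_0)$ and $\mathcal H_s=\sigma(U_k,\,k\le s)$.

Both $d_v$ and $A\cap[1,v]$ are $\mathcal G_v$-measurable, and $A$ is $\mathcal H_{-1}$-measurable. Since $F$ is $\mathcal F_T$-measurable, $d_v=0$ when $v\notin A$. Finally,
$$S_t=\sum_{s\ge1}\Delta_s(t),\qquad \Delta_s(t)=d\big((s-t,s]\big)\circ\theta^s,\tag{2}$$
and for each $t$ the $\Delta_s(t)$ are martingale differences for $(\mathcal H_s)$. By orthogonality,
$$\sum_{s}\mathbb E\,d\big((s-t,s]\big)^2=\mathbb ES_t^2\le Vt,\qquad\text{and in particular}\qquad\sum_u\mathbb Ed_u^2\le V.\tag{3}$$

In this section and in Section 3.1, $N\ge4$ is a power of two, and
$$\mu=\mu(N),\qquad L=\lceil9\mu\log N\rceil.$$

**Lemma 1.** *For $v,k\ge1$,*
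$$\mathbb P(v+k\in A\mid\mathcal G_v)\le\mathbb P(T>k).\tag{4}$$
*Moreover, $\mathbb P(|A\cap[1,N]|>L)\le2N^{-3}$.*

**Proof:** If $v+k\in A$, then $T\circ\theta^{-v-k}>k$. This last event depends only on $U_{1-v-k},\dots,U_{-v}$, so it is independent of $\mathcal G_v$. This proves (4).

By repeated use of (4), the probability that $u_1<\dots<u_r$ all belong to $A$ is at most $\mathbb P(T\ge u_1)\prod_{i<r}\mathbb P(T>u_{i+1}-u_i)$. Hence $\mathbb E\binom{|A\cap[1,N]|}{r}\le\mu^r$, and
$$\mathbb E\Big(1+\frac1{2\mu}\Big)^{|A\cap[1,N]|}\le2.$$
Since $\log(1+\frac1{2\mu})\ge\frac1{3\mu}$, Markov's inequality concludes the proof. ∎

## 3 ASYMPTOTIC RESULTS.

Throughout this section we assume $0<V<\infty$.

### 3.1 A Maximal Inequality.

**Theorem 1.** *For every $\lambda>0$,*
$$\mathbb P\Big(\max_{1\le t\le N/4}\frac{|S_t|}{\sqrt t}>C\lambda\sqrt V\,\mu^{1/3}(\log L)^2\Big)\le\frac1{\lambda^2}+\frac1{(\log N)^2}.$$

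The proof has two steps. We first bound the increments $\Delta_s(t)$ uniformly in $t$, and then we sum them over $s$. In the first step, the Cauchy–Schwarz inequality over the active runs would cost a factor of about $\mu$. The next proposition lowers this to about $\mu^{2/3}$ by combining (3) and (4).

**Proposition 1.** *There are $\mathcal H_0$-measurable variables $\gamma_u\ge0$, equal to $0$ for $u\le0$, such that*
$$\sum_u\mathbb E\gamma_u\le CV\mu^{2/3}(\log L)^3$$
*and the following holds. For all integers $c$ and $1\le t\le n\le N/2$,*
$$d\big((c-t,c]\big)^2\le\sum_{u\in(c-3n,c]}\gamma_u\qquad\text{on }\{|A\cap(c-3n,c]|\le L\}.$$

**Proof:** Put $J=\lceil\mu^{1/3}\rceil$ and $R=\mu/J$.

*Step 1: scales and blocks.* The function
$$\nu(t)=\sum_{k\ge1}\mathbb P(T>k)(1-k/t)_+$$
is nondecreasing, with $\nu(1)=0$ and $\nu(N)\le\mu$. We define powers of two $1=t_0<\dots<t_I=N$ as follows. Given $t_i<N$, let $t_{i+1}$ be the largest power of two $t\in[2t_i,N]$ such that $\nu(t)-\nu(t_i)\le R$, and call the level $i$ *regular*. If there is no such $t$, put $t_{i+1}=2t_i$ and call $i$ *exceptional*. In both cases $\nu(t_{i+2})-\nu(t_i)>R$ when $i+2\le I$. Hence $I\le2J$.

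Let $\omega$ be uniform on $\{0,\dots,N-1\}$ and independent of everything else. The *blocks of level $i$* are the intervals $(\omega+kt_i,\omega+(k+1)t_i]$, $k\in\mathbb Z$. The *parent* of a block of level $i<I$ is the block of level $i+1$ containing it.

The *pieces of $c$* are the maximal blocks contained in $(-\infty,c]$. They partition this half-line. The parent of a piece contains $c+1$, and therefore contains every point between the piece and $c$. It follows that the levels of the pieces are nonincreasing from left to right, and that there is at most one piece of each exceptional level.

*Step 2: weights.* For $v\ge1$ and $i<I$, let $n_{v,i}$ be the number of $u\in A$, $u>v$, that lie in the same block of level $i+1$ as $v$ but not in the same block of level $i$.

For a power of two $r$, let $v^-$ be the $r$-th element of $A$ to the left of $v$. Let $i_r(v)$ be the largest $i\le I$ with $t_i\le v-v^-$, and put $i_r(v)=I$ if $v^-$ does not exist. This index is $\mathcal G_v$-measurable and does not depend on $\omega$. Define
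$$W_{v,r}=\sum_{\substack{i\le i_r(v)\\ i\text{ regular}}}\frac{n_{v,i}}{1+i_r(v)-i}.$$
The points $v$ and $v+k$ share a block of level $i$ with probability $(1-k/t_i)_+$. By (4), for regular $i$,
$$\mathbb E[n_{v,i}\mid\mathcal G_v]\le\nu(t_{i+1})-\nu(t_i)\le R.$$
Therefore $\mathbb E[W_{v,r}\mid\mathcal G_v]\le CR\log L$.

For $u\ge1$ set
$$\gamma_u^\omega=C_1\log L\,\Big(J\sum_{B\text{ ending at }u}d(B)^2+d_u^2\sum_{r\le L}W_{u,r}\Big).$$
Here $B$ ranges over blocks, $r$ ranges over powers of two, and $C_1$ is an absolute constant fixed in Step 3.

A block of level $i$ ends at $u$ with probability $1/t_i$. By (3), the expected sum of $d(B)^2$ over all blocks of one level is thus at most $V$. Consequently
$$\sum_u\mathbb E\gamma_u^\omega\le CV\big(J^2\log L+R(\log L)^3\big)\le CV\mu^{2/3}(\log L)^3.\tag{5}$$

*Step 3: unions of pieces.* Let $E=(a,c]$ be a union of pieces of $c$ of levels less than $I$, with $|A\cap E|\le L$. We claim that
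$$d(E)^2\le\sum_{u\in E}\gamma_u^\omega.\tag{6}$$

List $A\cap(-\infty,c]$ as $v_1>v_2>\cdots$. Let $y_q$ be the level of the piece containing $v_q$, with $y_q=I$ if $v_q$ does not exist. The sequence $(y_q)$ is nondecreasing.

*Mark* the ranks $q<J$ and, for each power of two $r\ge1$, the multiples of $r$ in $[rJ,2rJ)$. At most $CJ\log L$ ranks $q\le L$ are marked. *Select* a piece in $E$ in any of the following cases:

- it is the leftmost piece in $E$;
- its level is exceptional;
- it or its left neighbour contains a point $v_q$ with $q$ marked.

At most $CJ\log L$ pieces are selected, so
$$\Big(\sum_{B\text{ selected}}|d(B)|\Big)^2\le CJ\log L\sum_{B\text{ selected}}d(B)^2.\tag{7}$$

Now let $v=v_q$ belong to an unselected piece $B\subset E$. Then $q\in[rJ,2rJ)$ for a unique power of two $r=r(v)\le L$, and $q$ is not a multiple of $r$. Let $q'<q<q''$ be the two nearest multiples of $r$. Both are marked, and $q'\ge rJ$.

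Since $v_{q'}\notin B$, the points $v_1,\dots,v_{q'}$ lie to the right of $B$, inside its parent. Hence
$$n_{v,y_q}\ge rJ.\tag{8}$$
We also have
$$y_q\le i_r(v)\le y_{q+r}.\tag{9}$$
This is clear if $v_{q+r}$ does not exist, so suppose that it exists. The point $v_{q''}\ge v_{q+r}$ lies to the left of the left neighbour of $B$, whose length is at least $t_{y_q}$. This gives the first inequality. If $y_{q+r}<I$, the parent of the piece containing $v_{q+r}$ also contains $v$. This gives the second.

The level $y_q$ is regular, so (8) and (9) yield $W_{v,r}\ge rJ/(1+y_{q+r}-y_q)$. For fixed $r$, telescoping along each residue class modulo $r$ gives
$$\sum_{rJ\le q<2rJ}\frac{1+y_{q+r}-y_q}{rJ}\le\frac{rJ+rI}{rJ}\le3.$$
The sum of $1/W_{v,r(v)}$ over the points of $A$ in unselected pieces is therefore at most $C\log L$. By the Cauchy–Schwarz inequality, with sums over those points,
$$\Big(\sum|d_v|\Big)^2\le C\log L\sum d_v^2\,W_{v,r(v)}.$$
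Together with (7), this proves (6) for a suitable $C_1$.

*Step 4: arbitrary intervals.* Consider the lowest level whose length is at least $2n$. With probability at least $1/2$ over $\omega$, no block of this level ends in $(c-t,c]$. In that case no block of a higher level ends there either.

For such $\omega$, the pieces of $c$ that meet $(c-t,c]$ have length less than $2n$. Their union is an interval $(a,c]\subset(c-3n,c]$. The interval $(a,c-t]$ is empty or a proper initial segment of one of these pieces, so it is a union of pieces of $c-t$. Applying (6) to both intervals gives
$$d\big((c-t,c]\big)^2\le4\sum_{u\in(c-3n,c]}\gamma_u^\omega.$$
The left side does not depend on $\omega$. It therefore suffices to take for $\gamma_u$ eight times the average of $\gamma_u^\omega$ over $\omega$, and to use (5). ∎

For the second step, put
$$g=\sum_{u\ge1}\big(\gamma_u+\mathbb E[\gamma_u|\mathcal H_{-1}]\big)\circ\theta^u.$$
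Then $\mathbb Eg\le\Gamma:=CV\mu^{2/3}(\log L)^3$. Let $G$ be the event that $|A\cap[1,N]|\circ\theta^s\le L$ for all $1\le s\le N$. By Lemma 1, $\mathbb P(G^c)\le2N^{-2}$.

A union bound over $t\le n$ would cost a factor $\sqrt{\log n}$, which we cannot afford. The next lemma avoids it by grouping the values of $t$ that no active run separates.

**Lemma 2.** *For $n\le N/4$ and $x,w>0$,*
$$\mathbb P\Big(G,\ \sum_{j<3n}g\circ\theta^j\le w,\ \max_{t\le n}|S_t|\ge2x\Big)\le(4L+6)\,e^{-x^2/2w}.$$

**Proof:** Let $G_s\in\mathcal H_{s-1}$ be the event that at most $L$ of the runs $0\le j<3n$ are active at time $s$. The number of these runs is nonincreasing for $s\ge3n$, so $G\subset G_s$ for every $s\ge1$. Put
$$\bar\Delta_s(t)=1_{G_s}\Delta_s(t),\qquad z_s^2=\sum_{u\in(s-3n,s]}\gamma_u\circ\theta^s,\qquad Q_s=\sum_{k=1}^s\big(z_k^2+\mathbb E[z_k^2|\mathcal H_{k-1}]\big).$$
Proposition 1 gives $|\bar\Delta_s(t)|\le z_s$ for $t\le n$. Exchanging the sums gives $Q_\infty=\sum_{j<3n}g\circ\theta^j$.

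We use the inequality $e^{y-y^2/2}\le1+y+y^2/2$, valid for all real $y$, as is customary for self-normalized martingales (see Bercu and Touati [3]). If $\mathbb E[Z|\mathcal H_{s-1}]=0$ and $|Z|\le z_s$, it yields, for all real $\beta$,
$$\mathbb E\big[e^{\beta Z-\beta^2(Q_s-Q_{s-1})/2}\mid\mathcal H_{s-1}\big]\le1.\tag{10}$$

For $s\le t\le n$ we have $\Delta_s(t)=\Delta_s(n)$. By (2), on $G$,
$$S_t=M_t+X_\infty(t),\qquad M_t=\sum_{s\le t}\bar\Delta_s(n),\qquad X_s(t)=\sum_{t<k\le s}\bar\Delta_k(t).$$
Take $\beta=x/w$. By (10), $e^{\pm\beta M_t-\beta^2Q_t/2}$ are nonnegative supermartingales. Their maximal inequality gives
$$\mathbb P\big(Q_\infty\le w,\ \max_{t\le n}|M_t|\ge x\big)\le2e^{-x^2/2w}.\tag{11}$$

To treat $X$, partition $[0,\min(s-1,n)]$ into cells by cutting between $j$ and $j+1$ whenever run $j$ is active at time $s$. Call this partition $\mathcal C_s$, with $\mathcal C_0$ empty. It is $\mathcal H_{s-1}$-measurable and has at most $L+1$ cells on $G_s$. The function $\bar\Delta_s(\cdot)$ is constant on each cell. Define
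$$\Psi_s=L+1+\sum_{B\in\mathcal C_s}\Big(\cosh\big(\beta\max_{t\in B}X_s(t)\big)-1\Big).$$

A finished run never becomes active again. Hence $\mathcal C_s$ is obtained from $\mathcal C_{s-1}$ by adding the singleton $\{s-1\}$, if $s-1\le n$, and then merging cells. The singleton contributes nothing, because $X_{s-1}(s-1)=0$. Merging discards nonnegative terms. So, with $x_B=\max_{t\in B}X_{s-1}(t)$,
$$\Psi'_s:=L+1+\sum_{B\in\mathcal C_s}(\cosh\beta x_B-1)\le\Psi_{s-1}.$$

Off $G_s$ we have $\Psi_s=\Psi'_s$. On $G_s$, let $Z_B$ be the value of $\bar\Delta_s$ on $B$. Then
$$\Psi_s=(L+1-|\mathcal C_s|)+\sum_{B\in\mathcal C_s}\cosh\beta(x_B+Z_B).$$
This is a combination of $1$ and the variables $e^{\pm\beta Z_B}$, with nonnegative $\mathcal H_{s-1}$-measurable coefficients whose sum is $\Psi'_s$. By (10), $\Psi_se^{-\beta^2Q_s/2}$ is a nonnegative supermartingale starting from $L+1$.

Since $T$ is finite, $X_s(t)=X_\infty(t)$ for all large $s$. For such $s$, $\Psi_s\ge\frac12\exp(\beta\max_tX_\infty(t))$. Therefore
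$$\mathbb P\big(Q_\infty\le w,\ \max_{t\le n}X_\infty(t)\ge x\big)\le2(L+1)e^{-x^2/2w}.$$
The same bound holds for $-X$. Adding these two bounds and (11) proves the lemma. ∎

**Proof of Theorem 1:** Hopf's maximal inequality [10] states that $\mathbb P(\sup_m\frac1m\sum_{j<m}g\circ\theta^j>y)\le\mathbb Eg/y$. So, outside an event of probability $\lambda^{-2}$,
$$\sum_{j<3n}g\circ\theta^j\le3n\lambda^2\Gamma\quad\text{for every }n.$$
Apply Lemma 2 to each power of two $n\le N/4$, with $w=3n\lambda^2\Gamma$ and $x^2=8w\log L$. There are at most $L$ such values of $n$. Outside an event of probability at most
$$\lambda^{-2}+2N^{-2}+L(4L+6)L^{-4}\le\lambda^{-2}+(\log N)^{-2},$$
we obtain $\max_{t\le n}|S_t|\le C\lambda\sqrt{n\Gamma\log L}$ for all of them. Given $t$, take the least such $n\ge t$. ∎

### 3.2 Rate Of Convergence.

**Theorem 2.** *Let $\alpha>0$ and $\kappa=\min(\alpha/3,1)$. If $V<\infty$ and $\mu(n)=O((\log n)^\alpha)$, then*
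$$S_n=O\big(\sqrt n\,(\log n)^\kappa(\log\log n)^3\big)\quad a.s.$$

**Proof:** For $\alpha\ge3$ this follows from (1). For $\alpha<3$, apply Theorem 1 with $N=N_m=2^{2^m}$ and $\lambda=m$. Then $\mu=O(2^{\alpha m})$ and $\log L=O(m)$, and the probabilities are summable in $m$. By the Borel–Cantelli lemma, almost surely,
$$\max_{t\le N_m/4}|S_t|/\sqrt t=O(2^{\alpha m/3}m^3).$$
Given $n$, take the least $m$ with $n\le N_m/4$. It satisfies $2^m=O(\log n)$. ∎

**Corollary 1.** *If the series $\sigma^2(F)$ converges and $\mathbb E[T/(\log(2+T))^\alpha]<\infty$ for some $\alpha>0$, the conclusion of Theorem 2 holds.*

**Proof:** We have $V<\infty$ by [1, Proposition 2]. Moreover, $\min(t,n)\le C_\alpha(\log n)^\alpha\,t/(\log(2+t))^\alpha$ for $t\ge1$ and $n\ge2$. ∎

**Remarks:**

1/ If $\mathbb P(T>k)=O(1/k)$ and $V<\infty$, the exponent is at most $1/3$. This tail occurs for the first time at which one of two independent simple random walks becomes negative.

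2/ The cube root comes from (5). Using $J$ scales costs $J^2$ through the variance bound (3), and what remains costs $\mu/J$ through (4).

## 4 OPTIMALITY OF THE EXPONENT.

**Theorem 3.** *Let $\alpha>0$ and $\kappa=\min(\alpha/3,1)$. There exist a stopping time $T$ with $\mu(n)=O((\log n)^\alpha)$ and a centered $F\in L^2(\mathcal F_T)$ with the following properties. The variables $F\circ\theta^j$ are orthonormal, $S_n/\sqrt n$ converges in distribution to $\mathcal N(0;1)$, and*
$$\limsup_{n\to\infty}\frac{|S_n|\,\log\log n}{\sqrt n\,(\log n)^\kappa}=\infty\quad a.s.$$

As in Menshov's divergent orthogonal series (see [9]), we superpose bumps of geometrically increasing widths. The difficulty is to align them while almost every run stops at once.

We split each $U_t$ into countably many independent uniform variables, said to be *stored at site $t$*. Every new random sequence below uses fresh variables. A process $X_t=X_0\circ\theta^t$ has *look-ahead* $\tau$ if $\tau\ge0$ is a finite stopping time of $(\sigma(U_0,\dots,U_k))_{k\ge0}$ and $X_0$ is determined at time $\tau$. In that case $F=X_1$ is $\mathcal F_T$-measurable for $T=1+\tau\circ\theta$, and $S_n=X_1+\dots+X_n$.

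A *mask of density $\delta$* is an i.i.d. sequence $\chi_t$, with $\chi_t$ stored at site $t$, equal to $1/\delta$ with probability $\delta$ and to $0$ otherwise. Multiplying a centered term $Y_t$ of a sum by $\chi_t$ has three effects:

- the covariances of the sum at nonzero lags do not change;
- the variance of the sum increases by at most $\mathbb EY_0^2/\delta$;
- the look-ahead $\tau$ of this term becomes $\tau1_{\{\chi_0\ne0\}}$.

We use the Fejér–Riesz theorem [13, §1.2]. A nonnegative even trigonometric polynomial equals $|P(e^{i\xi})|^2$ for a real polynomial $P$ of the same degree, which, if nonzero, can be taken without zeros in the open unit disc. The *spectral density* of a process means $\sum_k\operatorname{cov}(X_0,X_k)e^{ik\xi}$.

Put $\ell_j=4^j$ and
$$K_j(k)=\frac1{\ell_j}\Big(1-\frac{|k|}{\ell_j}\Big)_+,\qquad\Phi_j(\xi)=\sum_kK_j(k)e^{ik\xi}=\Big(\frac{\sin(\ell_j\xi/2)}{\ell_j\sin(\xi/2)}\Big)^2.$$
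Then $0\le\Phi_j\le1$, and $\Phi_j$ has mean $1/\ell_j$ over the circle. Since $\Phi_{j+1}=\Phi_j\cos^2(\ell_j\xi/2)\cos^2(\ell_j\xi)$,
$$\Phi_j-\Phi_{j+1}\ge\Phi_j\sin^2(\ell_j\xi/2).\tag{12}$$

**Lemma 3.** *For each $j$ and each choice of sign, there is a centered process with covariance $\pm K_j(k)$ at every lag $k\ne0$ and variance in $[1,6]$. It has a bounded look-ahead $\tau$ with $\mathbb E\tau\le1$ and $\mathbb P(\tau>0)\le1/\ell_j$.*

**Proof:** Write $2\pm\Phi_j=|P|^2$, where $P(z)=\sum_{k<\ell_j}p_kz^k$ has no zeros in the closed unit disc. Then $\log p_0^2$ is the mean of $\log(2\pm\Phi_j)$, and $\log(2\pm\Phi_j)\ge\log2-\Phi_j$. Hence $p_0^2\ge2-2/\ell_j$. As $\sum_kp_k^2=2\pm1/\ell_j$, we get $\sum_{k\ge1}p_k^2\le3/\ell_j$. Now take
$$X_t=p_0\eta_t+\chi_t\sum_{k\ge1}p_k\eta_{t+k},$$
where the $\eta_t$ are i.i.d. symmetric signs, with $\eta_t$ stored at site $t$, and $\chi$ is a mask of density $1/\ell_j$. ∎

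**Proposition 2.** *There is an absolute constant $c_0>0$ with the following property. Let $a\ge J\ge17$ be integers and let $n=4^{a+J+1}$. There is a centered process $X$, with bounded look-ahead $\tau$, such that:*

*(i) the $X_t$ are uncorrelated and $1\le\mathbb EX_0^2\le C$;*

*(ii) $\mathbb E\tau\le CJ^3$ and $\mathbb P(\tau>0)\le CJ4^{-a}$;*

*(iii) for every process $X'$ independent of the variables used to build $X$,*
$$\mathbb P\Big(\max_{n/4\le t\le n}\Big|\sum_{s=1}^t(X_s+X'_s)\Big|\ge c_0J\sqrt n\Big)\ge c_0.$$

**Proof:** Put $b=a+J$, so that $n=4\ell_b$.

*Step 1: bumps and their centres.* For $a\le j<b$, let $H_j=\ell_jK_j*K_j$ and $h_j(k)=H_j(k)-H_j(k-1)$. Both vanish outside $(-2\ell_j,2\ell_j)$. We have $|h_j|\le1/\ell_j$ and $H_j(0)=(2\ell_j^2+1)/3\ell_j^2$. Hence
$$\sum_kh_j(k)^2\le\frac4{\ell_j},\qquad H_j(k)\ge\frac13\quad\text{for }|k|\le\frac{\ell_j}3.\tag{13}$$

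Give each $x\in\mathbb Z$ an independent uniform label of level $j$, stored at site $x+3\ell_j$. Let $\pi_j(z)$ be the point of $[z,z+\ell_j)$ with the largest such label. This is the window selection rule of [12]. Define $x_b(z)=z$ and $x_j(z)=\pi_j(x_{j+1}(z))$. Then
$$0\le x_l(z)-x_j(z)\le\ell_j/3\qquad(a\le l\le j\le b).\tag{14}$$

Let the $\varepsilon_z$ be i.i.d., equal to each of $\pm\sqrt n$ with probability $1/2n$ and to $0$ otherwise. Store $\varepsilon_z$ at site $z+3\ell_b$. Put
$$Y_t^j=\sum_z\varepsilon_z\,h_j\big(t-x_j(z)\big).$$
Then $\mathbb E(Y_0^j)^2=\sum_kh_j(k)^2\le4/\ell_j$.

*Step 2: the look-ahead of $Y^j$.* Put $E_j=(-2\ell_j,2\ell_j)$ and $E_{l+1}=\pi_l^{-1}(E_l)$ for $j\le l<b$. Only the points $z\in E_b$ contribute to $Y_0^j$.

By induction, $E_l\subset(-2\ell_l,2\ell_l)$, and $E_{l+1}$ is determined by $E_l$ and the labels of level $l$ stored in $(0,6\ell_l)$. The variables $\varepsilon_z$, $z\in E_b$, are stored in $(0,6\ell_b)$. So $Y^j$ has look-ahead $\tau^j=6\ell_{l^*}$, where $l^*$ is the largest $l\le b$ with $E_l\ne\emptyset$.

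By stationarity, each point has on average one preimage under $\pi_l$. Since $\pi_l$ is independent of $E_l$, we get $\mathbb E|E_l|\le4\ell_j$ for all $l$. A point in the range of $\pi_l$ has the largest label among the $\ell_l/2$ consecutive points starting at it, or among those ending at it. This has probability at most $4/\ell_l$. Therefore $\mathbb P(E_{l+1}\ne\emptyset)\le16\ell_j/\ell_l$, and
$$\mathbb E\tau^j\le6\ell_j+\sum_{l=j}^{b-1}6\ell_{l+1}\frac{16\ell_j}{\ell_l}\le CJ\ell_j.\tag{15}$$

*Step 3: removing the correlations.* The $\varepsilon_z$ are orthonormal and independent of the labels. Hence $Y^a+\dots+Y^j$ has spectral density
$$f_j(\xi)=\mathbb E\Big|\sum_{l=a}^j\hat h_l(\xi)e^{i\xi x_l(0)}\Big|^2,\qquad\text{where }\ |\hat h_l|=2\ell_l\Phi_l^2\,|\sin(\xi/2)|.$$
Set $f_{a-1}=0$. By (14), $f_j-f_{j-1}$ is an even trigonometric polynomial of degree less than $4\ell_j$. By (12),
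$$|f_j-f_{j-1}|\le2|\hat h_j|\sum_{l\le j}|\hat h_l|\le\frac{32}3\ell_j^2\Phi_j^2\sin^2\frac\xi2=\frac{32}3\Phi_j\sin^2\frac{\ell_j\xi}2\le11(\Phi_j-\Phi_{j+1}).$$

Thus $11(\Phi_j-\Phi_{j+1})-(f_j-f_{j-1})$ is nonnegative, has degree less than $4\ell_j$, and has mean at most $22/\ell_j$. By the Fejér–Riesz theorem it is the spectral density of a moving average $\tilde Y^j$ of fresh signs, with look-ahead $4\ell_j\le\tau^j$. The sum $\sum_j(Y^j+\tilde Y^j)$ then has spectral density $11(\Phi_a-\Phi_b)$.

Let $\chi^j$ be a mask of density $J/\ell_j$. Let $X^-$ and $X^+$ be given by Lemma 3, with covariances $-K_a$ and $+K_b$ at nonzero lags. Define
$$X_t=\frac1{\sqrt{11}}\sum_{j=a}^{b-1}\chi_t^j\,(Y_t^j+\tilde Y_t^j)+X_t^-+X_t^+.$$
All covariances at nonzero lags cancel. Each of the $J$ masks adds at most $C/J$ to the variance. This proves (i).

Take for $\tau$ the maximum of the look-aheads of the terms. By (15),
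$$\mathbb E\tau\le2+\sum_j\frac J{\ell_j}\,CJ\ell_j\le CJ^3,\qquad\mathbb P(\tau>0)\le\frac2{\ell_a}+\sum_j\frac J{\ell_j}\le CJ4^{-a}.$$
This proves (ii).

*Step 4: the peak.* With probability at least $1-e^{-1/4}$, some $z\in[n/4,n/2]$ has $\varepsilon_z\ne0$. Condition on all the $|\varepsilon_z|$ and on the labels, and take the first such $z$. Put $t=x_a(z)$, which lies in $[n/4,n]$ by (14).

The coefficient of $\varepsilon_z$ in $X_1+\dots+X_t$ is $D/\sqrt{11}$, where
$$D=\sum_j\sum_{s=1}^t\chi_s^j\,h_j\big(s-x_j(z)\big).$$
As $x_j(z)\ge4\ell_j$, the conditional mean of $D$ is $\sum_jH_j(t-x_j(z))$. This is at least $J/3$, by (13) and (14). The conditional variance is at most $\sum_j(\ell_j/J)(4/\ell_j)=4$. By Chebyshev's inequality, $D\ge J/6$ with conditional probability at least $1-144/J^2\ge1/2$.

Finally, condition on everything except the sign of $\varepsilon_z$. For at least one of the two signs, $|\sum_{s\le t}(X_s+X'_s)|\ge|D|\sqrt{n/11}$. This proves (iii). ∎

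**Proof of Theorem 3:** The example for $\alpha=3$ also serves for $\alpha>3$, so assume $\alpha\le3$. For $m$ large enough, let $X^{(m)}$ be independent processes given by Proposition 2, with
$$a_m=2^m,\qquad J_m=\lfloor2^{\alpha m/3}\rfloor,\qquad n_m=4^{a_m+J_m+1},$$
and with look-aheads $\tau_m$. The series
$$X=\sum_mm^{-2/3}X^{(m)}$$
converges almost surely and in $L^2$, and defines a nonzero uncorrelated process. It has look-ahead $\tau=\sup_m\tau_m$, which is finite because $\sum_m\mathbb P(\tau_m>0)<\infty$. Let $F=X_1/\|X_1\|_2$ and $T=1+\tau\circ\theta$. By (ii),
$$\mu(n)\le1+\sum_{2^m\le\log_2n}CJ_m^3+\sum_{2^m>\log_2n}Cn\,2^m4^{-2^m}=O((\log n)^\alpha).$$

Each finite partial sum of the series defining $X$ is stationary, finitely dependent and uncorrelated. It therefore satisfies the central limit theorem [7], with limit variance equal to its own variance. The terms with $m>M$ contribute $O(\sum_{m>M}m^{-4/3})$ to the variance of $S_n/\sqrt n$, uniformly in $n$. Letting $M\to\infty$ gives the central limit theorem for $F$.

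Apply (iii) to $X^{(m)}$, taking for $X'$ the sum of the other terms multiplied by $m^{2/3}$. Note that $\log n_m$ is of order $2^m$. So there is a constant $c_1>0$ such that, for every $m$, with probability at least $c_0$ some $t\in[n_m/4,n_m]$ satisfies
$$|S_t|\ge c_1\sqrt t\,(\log t)^{\alpha/3}(\log\log t)^{-2/3}.$$
By Fatou's lemma, this happens for infinitely many $m$ with probability at least $c_0$. The upper limit in the theorem is therefore infinite with positive probability. This event is invariant under $\theta$, so by ergodicity it has probability one. ∎

**Remarks:**

1/ The same cube appears here as in Theorem 1. A peak of height $J\sqrt n$ uses $J$ scales. Each scale is shared among about $J$ runs to keep the variance bounded, and by (15) each of these $J^2$ runs adds about $J$ to the mean of $T$.

2/ Theorem 3 constructs $T$ together with $F$. We do not claim that every stopping time with the given growth of $\mu$ carries an extremal functional.

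## 5 CONCLUSION.

For stopping functionals with $\mathbb ES_n^2=O(n)$ and $\mathbb E\min(T,n)=O((\log n)^\alpha)$, $\alpha>0$, the optimal exponent in the weak law of the iterated logarithm is $\min(\alpha/3,1)$. For $\alpha<3$ the stopping time improves the general ergodic bound (1). From $\alpha=3$ on it no longer improves the exponent, even for uncorrelated terms obeying the central limit theorem. The exact power of $\log\log n$ remains undetermined.
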